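# Inverse Linear Bandits with Short Reward Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse learner that sees the actions of Phased Elimination or LinUCB, and knows the best mean reward, can estimate the reward of every action $a$ to within $\tilde O(d)\,\|a\|_{\hat V^{-1}}$, where $\hat V$ is the design matrix. With the rewards in hand, the factor is $\tilde O(\sqrt d)$. We show that the factor $d$ is necessary, and we determine how it falls when the demonstrator adds a report of $B$ bits. In the worst case over compact action sets and sub-Gaussian noise, for confidence parameter $\delta$ and horizon $T\gtrsim d^2\log(1/\delta)$, the optimal factor is, up to logarithms,

$$\sqrt d+d\,2^{-B/d}\ \text{ for Phased Elimination},\qquad \sqrt d+\frac{d}{B+1}\ \text{ for LinUCB}.$$

The lower bound for LinUCB comes from a noiseless example in which a high-dimensional cube of parameters, all with the same best reward, produces a single action sequence. The matching report lists the cumulative reward at a few checkpoints. For LinUCB with standard Gaussian noise, large $d$ and $T\ge d^3$, we prove the weaker lower bound $\sqrt d+d\,2^{-B}$.

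## 1 Introduction

A bandit algorithm reveals information about its rewards through the way it explores. Guo et al. (2022) used this to estimate mean rewards from one action sequence, and Guha et al. (2024) extended the problem to linear bandits.

Our starting point is *Inverse Linear Bandits via Linear Programs*, cited below as [LP]. Given the best mean reward and one demonstration of Phased Elimination or LinUCB, its estimator satisfies, with high probability,

$$|a^\top(\tilde\theta-\theta^*)|\le \tilde O(d)\,\|a\|_{\hat V^{-1}}\qquad\text{for all actions } a. \tag{1}$$

Ridge regression on the true rewards achieves (1) with $\tilde O(\sqrt d)$. Tightening the dependence on $d$ is left open in [LP]. The lower bound proved there also holds when rewards are visible, so it cannot say whether hiding them has a cost.

The estimator of [LP] uses one number besides the actions, and it gives both demonstrators the same guarantee up to logarithms. This suggests a quantitative form of the open question. If that number is not enough to improve (1), how much more must the demonstrator disclose? Would its total reward suffice? Does the answer depend on the algorithm?

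We let the demonstrator attach a report of $B$ bits to its actions, and we find the best factor in (1) for every $B$, up to logarithms.

**Our Contributions.** The results below are worst-case statements in the model of [LP], for $d\ge64$, $\delta\le1/10$ and $T\gtrsim d^2\log(1/\delta)$.

- For Phased Elimination the optimal factor is $\tilde\Theta(\sqrt d+d\,2^{-B/d})$. The lower bound holds with standard Gaussian noise.
- For LinUCB we construct a staircase of rewards that the algorithm climbs on a fixed schedule, whatever the heights of the steps within a factor of two. With noiseless rewards, this gives the lower bound $\tilde\Omega(d/(B+1))$. The bound also holds against $B\le d/4-1$ exact linear statistics of the rewards, so the total reward does not suffice.
- We match this bound on every action set and for every sub-Gaussian noise. In particular, cumulative rewards at $\tilde O(\sqrt d)$ checkpoints, chosen by the demonstrator, give the factor $\tilde O(\sqrt d)$.

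At $B=0$ these results show that (1) is optimal up to logarithms, even if all hyperparameters are known. For $B>0$ they separate the two demonstrators. Let $T$ and $1/\delta$ be polynomial in $d$, and fix $0<s<1/2$. Improving the factor to $d^{1-s}$ takes $(s+o(1))\,d\log_2 d$ bits for Phased Elimination and $\tilde\Theta(d^{s})$ bits for LinUCB.

## 2 Related Work

**Inverse Bandits.** Guo et al. (2022) recover the gaps of a multi-armed bandit from confidence widths at switching times. Our decoder shares their idea of reading rewards off the exploration bonus. Guha et al. (2024) treat Phased Elimination under geometric assumptions, which [LP] removes. Both works give lower bounds, but neither shows that the factor $d$ in (1) is needed. Petriconi et al. (2026) recover the internal gap estimates of randomized multi-armed learners. We know of no earlier trade-off between report length and accuracy for inverse bandits.

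**Stochastic Linear Bandits.** We use the confidence sets of Abbasi-Yadkori et al. (2011). The recursion in Lemma 5 is the classical one of Lai & Wei (1982) and Dani et al. (2008). Fan et al. (2025) describe the sampling behavior of LinUCB on the unit ball, and Liu et al. (2026) describe its limit on finite action sets with small gaps. Our structural result concerns the optimistic index and holds at finite horizons on any fixed compact action set.

**Communication and Approximation.** Our formulation is a form of coding with side information (Wyner & Ziv, 1976), with the actions as the side information. It differs from communication-limited bandits (e.g., Lau et al., 2026), where the learner's own feedback is restricted. Adaptive dyadic partitions go back to Birman & Solomyak (1967).

## 3 Problem Formulation

**Stochastic Linear Bandits.** An instance consists of a compact subset $\mathcal A$ of the unit ball $\mathbb B\subset\mathbb R^d$, a parameter $\theta^*$, and a noise law. We require $\|\theta^*\|_2\le\sqrt d$ and $|a^\top\theta^*|\le1$ on $\mathcal A$. Pulling $a_t$ yields $x_t=a_t^\top\theta^*+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. Write $\mu^*=\max_{a\in\mathcal A}a^\top\theta^*$ and

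$$V_t=I+\sum_{s\le t}a_sa_s^\top,\qquad \hat V=V_T,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}a_sx_s .$$

**Demonstrator I: Phased Elimination.** In phase $\ell\ge1$, let $\varepsilon_\ell=2^{-\ell}$ and $\phi_\ell=d\log6+\log(\ell(\ell+1)/\delta)$. The algorithm takes a G-optimal design $\pi_\ell$ on the active set, with at most $d^2$ support points, and pulls each $a$ exactly $\lceil 8d\pi_\ell(a)\phi_\ell/\varepsilon_\ell^2\rceil$ times. It fits ridge regression to this phase and removes the actions whose estimated gap within the active set exceeds $2\varepsilon_\ell$. The run stops after round $T$.

**Demonstrator II: LinUCB.** In round $t$ the algorithm maximizes the index $a^\top\hat\theta_{t-1}+\rho_t\|a\|_{V_{t-1}^{-1}}$, where

$$\rho_t=\sqrt d+\sqrt{2\log(1/\delta)+d\log(1+t/d)}.$$

These are Algorithms 1 and 2 of [LP]. Ties, and the order of pulls within a phase, are resolved by any fixed rule that does not look at rewards.

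**Inverse Learning with a Report.** A *$B$-bit protocol* has an encoder and a decoder. After the run, the encoder maps the actions and rewards to one of $2^B$ reports. The decoder maps the actions and the report to an estimate $\tilde\theta$. Both know $\mathcal A$, the demonstrator, its hyperparameters and the exact value of $\mu^*$. We measure the factor in (1):

$$\mathrm{Err}=\sup_{a\in\mathcal A\setminus\{0\}}\frac{|a^\top(\tilde\theta-\theta^*)|}{\|a\|_{\hat V^{-1}}}\ \le\ \|\tilde\theta-\theta^*\|_{\hat V}. \tag{2}$$

Equality holds when $\mathcal A$ contains a ball around the origin. Except in Theorem 6, our hard action sets contain such a ball for this purpose.

Let $\Gamma_{\sf PE}(B)$ and $\Gamma_{\sf UCB}(B)$ be the infimum of all $\Gamma$ such that some $B$-bit protocol has $\mathbb P(\mathrm{Err}\le\Gamma)\ge2/3$ on every instance. The setting of [LP] with exact $\mu^*$ is the case $B=0$.

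**Conventions.** The letters $c$ and $C$ denote positive absolute constants. Throughout, $d\ge64$, $\delta\le1/10$ and $T\ge Cd^2\log(1/\delta)$. We put $\iota=\log(T/\delta)$, so that $\sqrt d\le\rho_t\le C\sqrt{d\iota}$ for $t\le T+1$. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of $\iota$.

## 4 Fundamental Limits on Reward Reports

The following theorem is our main result.

**Theorem 1.** *Under the conventions of Section 3, for every integer $B\ge0$,*

$$c\left(\sqrt d+d\,2^{-B/d}\right)\le\Gamma_{\sf PE}(B)\le C\iota\left(\sqrt d+d\,2^{-B/d}\right),$$

$$c\left(\sqrt d+\frac{d}{(B+1)\sqrt\iota}\right)\le\Gamma_{\sf UCB}(B)\le C\iota^4\left(\sqrt d+\frac d{B+1}\right).$$

The term $\sqrt d$ is present even when all rewards are disclosed (Lemma 3). The other terms measure what the actions leave out. They are established in Theorem 2, Corollary 4 and Theorem 5.

*Remark on the noise.* Like the upper bounds of [LP], Theorem 1 ranges over all 1-sub-Gaussian noise laws. Our instances for the term $d/((B+1)\sqrt\iota)$ have zero noise. If the noise is known to be standard Gaussian, the other bounds in Theorem 1 are unchanged, but in place of this term we prove only Theorem 6.

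## 5 Warmup: Reports for Phased Elimination

**Theorem 2.** *For Phased Elimination with standard Gaussian noise, no $B$-bit protocol achieves $\mathrm{Err}\le c\,d\,2^{-B/(d-1)}$ with probability $2/3$ on every instance. For any 1-sub-Gaussian noise, there is a $B$-bit protocol, independent of the noise law, with $\mathrm{Err}\le C\iota(\sqrt d+d\,2^{-B/d})$ with probability at least $1-2\delta$.*

The lower bound uses $d$ orthogonal arms with means in $[0,d/\sqrt T]$. With high probability none is eliminated, and the actions say nothing about the means. The report must then describe $d-1$ unrelated numbers, so halving the error costs about $d$ bits. The upper bound quantizes the ridge estimate.

This argument does not carry over to LinUCB, whose pull counts on orthogonal arms respond to the individual means.

## 6 Reports for LinUCB

### 6.1 A Staircase That LinUCB Does Not Reveal

**Theorem 3.** *For every integer $2\le m\le d/2$, there are an action set containing a ball around the origin and an affine family of admissible parameters $\theta(\zeta)$, $\zeta\in[-1,1]^{m-1}$, with the following properties under noiseless rewards.*

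1. *All $\theta(\zeta)$ have the same $\mu^*$.*
2. *LinUCB produces the same sequence $(a_1,\dots,a_T)$ for all $\zeta$.*
3. *For all $\zeta,\zeta'$, we have $\|\theta(\zeta)-\theta(\zeta')\|_{\hat V}\ge \dfrac{c\,d}{m^{3/2}\sqrt\iota}\,\|\zeta-\zeta'\|_2$.*

When LinUCB switches between two actions, their indices are nearly equal, which exposes the difference of their estimated rewards. We therefore arrange for each hidden quantity to be learned only after the corresponding switch.

Every action is the sum of a vertex of a simplex and a point on a staircase. The simplex carries no reward. LinUCB cycles through its vertices, and their shrinking confidence width acts as a clock. Each step of the staircase adds a new coordinate and slightly shortens the simplex vector. The new coordinate has estimate zero until it is tried, so the clock determines when the step is taken. Its true reward is large enough that LinUCB never steps back. The actions thus reveal when each step is taken, but not its exact height.

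**Corollary 4.** *For LinUCB, $\Gamma_{\sf UCB}(B)\ge c\,d/((B+1)\sqrt\iota)$. For $B\le d/4-1$, the same bound holds if the report consists of the exact values of $B$ linear functionals of $(x_1,\dots,x_T)$, whose coefficients may depend on the actions.*

### 6.2 A Matching Protocol

The staircase hides the demonstrator's learning curve. We now show that a coarse learning curve is also sufficient. Define

$$\omega_t=\|a_t\|_{V_{t-1}^{-1}},\qquad U_t=a_t^\top\hat\theta_{t-1}+\rho_t\omega_t,\qquad p_t=a_t^\top(\theta^*-\hat\theta_{t-1}).$$

Then

$$a_t^\top\theta^*=U_t-\rho_t\omega_t+p_t. \tag{3}$$

The decoder can compute the bonus $\rho_t\omega_t$, and the prediction errors satisfy $\|p\|_2=\tilde O(\sqrt d)$. It remains to describe the scalar sequence $U_t$. Below, a dyadic interval is a set $\{(i-1)2^l+1,\dots,i2^l\}$ contained in $[T]$.

---

**Algorithm 1** Checkpoint Protocol for LinUCB

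**Parameter:** an integer $J\in[1,d]$. Let $E=d\iota/J+d^2\iota^3/J^3$, and let $C_*$ be a large absolute constant.

*Encoder.*

1. Call a dyadic interval $I$ *rough* if $\sum_{t\in I}(U_t-\min_{s\in I}U_s)^2>C_*E$.
2. Let $\mathcal P$ be the partition of $[T]$ into maximal dyadic intervals that are not rough.
3. Report each right endpoint and the cumulative reward there, rounded to the nearest integer.

*Decoder.*

4. For $I\in\mathcal P$, let $X_I$ be the reported increase of the cumulative reward over $I$. For $t\in I$, set
$$\tilde x_t=\frac1{|I|}\Big(X_I+\sum_{s\in I}\rho_s\omega_s\Big)-\rho_t\omega_t .$$
5. Return $\tilde\theta=\hat V^{-1}\sum_ta_t\tilde x_t$.

---

**Theorem 5.** *On every instance, with probability at least $1-3\delta$, Algorithm 1 uses at most $CJ\iota$ checkpoints and $CJ\iota^2$ bits, and*

$$\|\tilde\theta-\theta^*\|_{\hat V}\le C\left(\sqrt d\,\iota+d\iota^2/J\right).$$

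*Consequently, $\Gamma_{\sf UCB}(B)\le C\iota^4(\sqrt d+d/(B+1))$ for all $B\ge0$.*

The decoder uses the radii $\rho_t$, but neither $\mu^*$ nor $\mathcal A$.

The proof shows that $U_t$ is about as easy to approximate as a monotone sequence. The estimate of an action can rise substantially only when data reduce its uncertainty. Those same data reduce its bonus, which offsets most of the rise. Lemma 6 makes this precise.

### 6.3 Standard Gaussian Noise

The necessity of the factor $d$ for LinUCB does not depend on noiseless rewards or on an infinite action set.

**Theorem 6.** *Let $d\ge C$ and $T\ge d^3$. For LinUCB with standard Gaussian noise, there is a set of $d+1$ actions on which no $B$-bit protocol achieves $\mathrm{Err}\le c\,d\,2^{-B}$ with probability $2/3$ for every admissible parameter.*

The proof uses the shift symmetry that leads Guo et al. (2022) and [LP] to assume knowledge of $\mu^*$. Here the best action is never pulled, so knowing $\mu^*$ does not break the symmetry.

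## 7 Conclusion

In the sub-Gaussian model of [LP], the factor $d$ in (1) is optimal up to logarithms for both demonstrators. Phased Elimination can conceal about $d$ unrelated numbers. LinUCB can conceal its learning curve, and $\tilde O(\sqrt d)$ points on that curve restore the accuracy of ridge regression up to logarithms.

We have not determined the logarithmic factors, or the trade-off for LinUCB when the noise is known to be standard Gaussian. We also do not address the separate comparison between $\hat V$ and its expectation in Theorems 3 and 6 of [LP].

## A Preliminary Lemmas

We use three standard facts (Abbasi-Yadkori et al., 2011; Lattimore & Szepesvári, 2020, Chapters 19–22). For (F3) with these constants, see also the proof of Theorem 2 in [LP].

- **(F1)** For any demonstrator, with probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\rho_t$ for all $t\ge0$.
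- **(F2)** Always, $\omega_t\le1$ and $\sum_{t\le T}\omega_t^2\le2d\log(1+T/d)$.
- **(F3)** For Phased Elimination, with probability at least $1-\delta$, every action pulled in every phase $\ell$ has gap at most $8\varepsilon_\ell$.

All lower bounds below average over a prior, so we may fix any internal randomness of the protocol.

**Lemma 1.** *For any numbers $\tilde x_t$, the vector $\tilde\theta=\hat V^{-1}\sum_ta_t\tilde x_t$ satisfies*
$$\|\tilde\theta-\theta^*\|_{\hat V}\le\sqrt d+\Big(\sum_t(\tilde x_t-a_t^\top\theta^*)^2\Big)^{1/2}.$$

*Proof.* Let $A$ have rows $a_t^\top$. Then $\hat V(\tilde\theta-\theta^*)=A^\top(\tilde x-A\theta^*)-\theta^*$. Take $\hat V^{-1}$-norms, and use $A\hat V^{-1}A^\top\preceq I$ and $\hat V\succeq I$. □

**Lemma 2.** *Any $2^B$ sets of diameter at most $\frac1{20}\alpha\sqrt q\,2^{-B/q}$ cover at most a quarter of the volume of a cube of side $\alpha$ in $\mathbb R^q$.*

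*Proof.* A set of diameter $R$ lies in a ball of radius $R$, whose volume is at most $(R\sqrt{2\pi e/q})^q$. Finally, $\sqrt{2\pi e}/20<1/4$. □

**Lemma 3.** *For any demonstrator and standard Gaussian noise, no estimator that sees the actions, the rewards and $\mu^*$ has $\mathrm{Err}\le\sqrt{d-1}/30$ with probability $2/3$ on every instance.*

*Proof.* Let $\mathcal A=\{e_d\}\cup d^{-1/2}\mathbb B$ and $\theta^*=(\zeta,1)$, with $\zeta\sim N(0,I_{d-1}/4)$. Always give the estimator the value $1$ for $\mu^*$. By Markov's inequality, $\|\theta^*\|_2\le\sqrt d$ with probability at least $3/4$. In that case the instance is admissible and $\mu^*=1$. An estimator as in the statement would therefore succeed with probability at least $1/2$.

Let $V'$ be the leading $(d-1)\times(d-1)$ block of $\hat V$. The posterior of $\zeta$ is Gaussian with precision $3I+V'\preceq4V'$. By (2), the values of $\zeta$ with $\mathrm{Err}\le\Gamma$ form a set of diameter at most $4\Gamma$ in whitened coordinates. The density in these coordinates is at most $(2\pi)^{-(d-1)/2}$. The set thus has posterior mass at most $(4\Gamma\sqrt{e/(d-1)})^{d-1}$, which is below $1/4$ for $\Gamma=\sqrt{d-1}/30$. □

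## B Proof of Theorem 1

The upper bounds are given by Theorems 2 and 5, since $3\delta<1/3$. For the lower bounds, combine Lemma 3 with Theorem 2 and Corollary 4. If $B\le d^2$, then $2^{-B/(d-1)}\ge2^{-B/d}/4$. If $B>d^2$, then $d\,2^{-B/d}\le\sqrt d$. □

## C Missing Proofs in Section 5

*Proof of Theorem 2.* **Lower Bound.** Let $\mathcal A=\{e_1,\dots,e_d\}\cup d^{-1/2}\mathbb B$ and $\alpha=d/\sqrt T$. Draw $\theta^*$ uniformly from $[0,\alpha]^{d-1}\times\{\alpha\}$. Then $\mu^*=\alpha$.

Suppose all $e_i$ are active, and let $M$ be the moment matrix of a G-optimal design. Then $\operatorname{tr}M^{-1}\le d^2$ and $\operatorname{tr}M\le1$. Equality must therefore hold in $\operatorname{tr}M\cdot\operatorname{tr}M^{-1}\ge d^2$, which gives $M=I/d$. So the design is uniform on the $e_i$, and each is pulled $n_\ell=\lceil8\phi_\ell/\varepsilon_\ell^2\rceil$ times.

If the phase is completed, then $dn_\ell\le T$, so $\varepsilon_\ell\ge3\alpha$. Each coordinate of its ridge estimate is Gaussian, with mean in $[0,\varepsilon_\ell/3]$ and variance at most $1/n_\ell$. It leaves $[-\varepsilon_\ell,\varepsilon_\ell]$ with probability at most $2e^{-\phi_\ell}$. If no coordinate does so, then no $e_i$ is eliminated, because all actions have $\ell_1$-norm at most one.

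By a union bound, with probability at least $1-\delta$ the demonstration is one fixed sequence. The first phase of this sequence is completed, and $n_{\ell+1}\le8n_\ell$. Completed phases thus contain at least $T/9$ rounds, and $\hat V\succeq \frac{T}{9d}I$.

On this sequence the decoder has at most $2^B$ outputs. Each achieves $\mathrm{Err}\le\Gamma$ on a set of Euclidean diameter at most $6\Gamma\sqrt{d/T}$. For $\Gamma=c\,d\,2^{-B/(d-1)}$, Lemma 2 bounds the success probability by $1/4+\delta<2/3$.

**Upper Bound.** There are at most $C\iota$ phases, and phase $\ell$ has at most $8d\phi_\ell/\varepsilon_\ell^2+d^2$ rounds. As in [LP], (F3) gives $\sum_t(\mu^*-a_t^\top\theta^*)^2\le Cd^2\iota^2$. Lemma 1 with $\tilde x_t=\mu^*$ then gives a point $\theta_0$, known to both parties, with $\|\theta_0-\theta^*\|_{\hat V}\le Cd\iota$.

By (F1), $\hat\theta_T$ lies in a $\hat V$-ball of radius $R=Cd\iota$ around $\theta_0$. This ball can be covered by $2^B$ balls of radius $3R\,2^{-B/d}$. The encoder names one containing $\hat\theta_T$, and the decoder returns its center. The error is at most $\rho_T+3R\,2^{-B/d}$. □

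## D Missing Proofs in Section 6

### D.1 Proof of Theorem 3

We first analyze ridge regression on the staircase alone. Fix $\sigma,G>0$ and $g\in[G,2G]^m$. In $\mathbb R^m$, let $c_0=0$ and $c_h=\sigma(e_1+\dots+e_h)$.

**Lemma 4.** *Let $0\le j\le m$ and $S=I+\sum_{h\le j}N_hc_hc_h^\top$, where all $N_h\ge0$. Put*

$$\Sigma_{hh'}=c_h^\top S^{-1}c_{h'},\qquad \hat y_h=c_h^\top(I-S^{-1})\sigma g,\qquad r=c_j^\top S^{-1}\sigma g .$$

*Then the following hold.*

- *(a) For $h>j$: $\hat y_h=\hat y_j$, $\Sigma_{hj}=\Sigma_{jj}$ and $\Sigma_{hh}=\Sigma_{jj}+(h-j)\sigma^2$.*
- *(b) $0=\Sigma_{0j}\le\Sigma_{1j}\le\dots\le\Sigma_{jj}\le m\sigma^2$.*
- *(c) $G\Sigma_{jj}\le r\le2G\Sigma_{jj}$.*
- *(d) For $1\le h\le j$: $0\le\sigma^2-(\Sigma_{hh}-\Sigma_{h-1,h-1})\le2(\hat y_h-\hat y_{h-1})/G$.*

*Proof.* Part (a) holds because $S$ is the identity on the coordinates after $j$. Also, $S\succeq I$ gives $\Sigma_{jj}\le m\sigma^2$. We prove the rest by induction on $j$, the case $j=0$ being trivial.

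First let $N_j=0$. Passing from $j-1$ to $j$ adds $\sigma^2$ to $\Sigma_{jj}$ and $\sigma^2g_j$ to $r$. Moreover, $\Sigma_{hj}=\Sigma_{h,j-1}$ for $h<j$, and $\hat y_j=\hat y_{j-1}$. So (b)–(d) hold. Mark these quantities with $\circ$.

For general $N_j$, put $z=N_j/(1+N_j\Sigma^\circ_{jj})$. The Sherman–Morrison formula gives

$$\Sigma_{hh'}=\Sigma^\circ_{hh'}-z\Sigma^\circ_{hj}\Sigma^\circ_{h'j},\qquad \hat y_h=\hat y^\circ_h+z\Sigma^\circ_{hj}r^\circ .$$

Thus $r$ and all $\Sigma_{hj}$ are multiplied by $1-z\Sigma^\circ_{jj}>0$, which preserves (b) and (c).

For (d), write $b=\Sigma^\circ_{hj}-\Sigma^\circ_{h-1,j}\ge0$. The middle expression increases by $zb(\Sigma^\circ_{hj}+\Sigma^\circ_{h-1,j})\in[0,2zb\Sigma^\circ_{jj}]$. The right side increases by $2zbr^\circ/G\ge2zb\Sigma^\circ_{jj}$. □

*Proof of Theorem 3.* **Construction.** Let $k=d-m+1$, so that $32\le d/2\le k\le d$, and let $\gamma=k/(k-1)$. Let $u_1,\dots,u_k\in\mathbb R^{k-1}$ be the unit vertices of a regular simplex:

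$$\sum_iu_i=0,\qquad\sum_iu_iu_i^\top=\gamma I,\qquad u_i^\top u_{i'}=-\frac1{k-1}\quad(i\ne i').$$

Set

$$N=\Big\lfloor\frac T{2mk}\Big\rfloor,\quad n_*=mN,\quad\epsilon=\frac{\sqrt d}{100\rho_T},\quad\sigma^2=\frac{\epsilon^2}{mn_*},\quad G=5\rho_T\sqrt{n_*}.$$

Since $T\ge d^2$, we have $N\ge1$ and $T/(4k)\le n_*\le T/(2k)$. Start from $\lambda_0^2=1/2$ and $n_1=1+\gamma n_*\lambda_0^2$. For $h=1,\dots,m$, define

$$\tau_h=n_h-\tfrac18,\qquad\lambda_h^2=\lambda_{h-1}^2-\sigma^2\tau_h,\qquad n_{h+1}=n_h+\gamma N\lambda_h^2,$$

with $\lambda_h>0$. By induction, for $h\le m$ we have $n_h\le2n_*$ and $\frac12\ge\lambda_h^2\ge\frac12-2\epsilon^2\ge\frac14$.

The action set consists of the vectors

$$a_{h,i}=(c_h,\lambda_hu_i)\in\mathbb R^m\oplus\mathbb R^{k-1},\qquad0\le h\le m,\quad1\le i\le k,$$

and the ball $\varrho\mathbb B$, where $\varrho=\min\{\sigma,1/(7\sqrt T)\}$. We call $h$ the *level* of $a_{h,i}$. The parameter is $\theta^*=(\sigma g,0)$, with $g\in[G,2G]^m$.

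All actions have norm at most one, and $\|\theta^*\|_2\le2G\sigma\sqrt m=\sqrt d/10$. Level $h$ has mean reward $y_h=\sigma^2(g_1+\dots+g_h)$, and $y_m\le10^{-3}\sqrt{d/n_*}\le1$. Rewards on the ball have absolute value at most $\sigma\|\theta^*\|_1=y_m$. So the instance is admissible, and $\mu^*=y_m$.

**The Schedule.** A *sweep* at level $h$ pulls each of $a_{h,1},\dots,a_{h,k}$ once. We claim that LinUCB makes $n_*$ sweeps at level $0$, then $N$ sweeps at each of the levels $1,\dots,m-1$, and then sweeps at level $m$ until round $T$.

Suppose this schedule has been followed before round $t$. Let $j$ be the scheduled level of round $t$, and let $P\subsetneq[k]$ be the set of vertices already used in the current sweep. We show that the maximizers of the index are exactly the $a_{j,i}$ with $i\notin P$. This set does not depend on $g$, so the claim and property 2 follow by induction.

Let $n$ be $1$ plus the sum of $\gamma\lambda_h^2$ over all completed sweeps, where $h$ is the level of the sweep. Each term lies in $[1/4,1]$. Hence $1\le n\le5n_*$, and

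$$\tau_h\le n-\tfrac18\quad(1\le h\le j),\qquad\tau_h\ge n+\tfrac18\quad(h>j). \tag{4}$$

**Computing the Indices.** Put $\bar u=\sum_{i\in P}u_i$, and let $N_h$ count the pulls so far at level $h$. Completed sweeps contribute nothing to the off-diagonal block, so

$$V_{t-1}=\begin{pmatrix}I+\sum_{h\le j}N_hc_hc_h^\top&\lambda_jc_j\bar u^\top\\ \lambda_j\bar uc_j^\top&D\end{pmatrix},\qquad D=nI+\lambda_j^2\sum_{i\in P}u_iu_i^\top .$$

We have $u_i^\top\bar u=\frac{k-|P|}{k-1}$ for $i\in P$, and $u_i^\top\bar u=-\frac{|P|}{k-1}$ for $i\notin P$. Therefore $\|\bar u\|_2^2\le|P|$, and $D\bar u=n'\bar u$ with $n'=n+\lambda_j^2\frac{k-|P|}{k-1}$.

The Schur complement $S$ of $D$ has the form in Lemma 4, with $N_j$ replaced by $N_j-\lambda_j^2\|\bar u\|_2^2/n'\ge0$. Use the notation of that lemma for this $S$, and define

$$q_i=u_i^\top D^{-1}u_i,\qquad\xi_{h,i}=\lambda_h\lambda_j\,u_i^\top\bar u/n',\qquad\text{so that }|\xi_{h,i}|\le\frac1{2n}.$$

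Without noise, $\hat\theta_{t-1}=(I-V_{t-1}^{-1})\theta^*$. Block inversion shows that the index of $a_{h,i}$ is

$$\hat y_h+\xi_{h,i}\,r+\rho_t\sqrt{W_{h,i}}, \tag{5}$$

where

$$W_{h,i}=\lambda_h^2q_i+\|c_h-\xi_{h,i}c_j\|^2_{S^{-1}}=\lambda_h^2q_i+\Sigma_{hh}-2\xi_{h,i}\Sigma_{hj}+\xi_{h,i}^2\Sigma_{jj}.$$

Let $M$ be the matrix with columns $u_i$, $i\in P$. Woodbury's identity gives

$$\frac1n-q_i=\frac{\lambda_j^2}{n}\,u_i^\top M\,(nI+\lambda_j^2M^\top M)^{-1}M^\top u_i .$$

The matrix being inverted has eigenvalues in $[n,2n]$. For $i\in P$, we have $\|M^\top u_i\|_2^2\ge1$. For $i\notin P$, every entry of $M^\top u_i$ equals $-1/(k-1)$. Thus all unused vertices give the same index at a given level, and

$$q_i\le\frac1n-\frac1{8n^2}\quad(i\in P),\qquad\frac1n-\frac1{32n^2}\le q_i\le\frac1n\quad(i\notin P). \tag{6}$$

Lemma 4(b,c), together with $n\le5n_*$ and $\rho_T\epsilon^2\le10^{-4}\sqrt d\le10^{-4}\rho_t$, gives

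$$m\sigma^2\le\frac1{2000n},\qquad0\le r\le2Gm\sigma^2\le\frac{\rho_t}{400\sqrt n}. \tag{7}$$

In particular, $W_{h,i}\le1/n$ for all $h,i$. For $i\notin P$, we also have $W_{h,i}\ge1/(5n)\ge1/(25n_*)$.

**Unused Vertices Beat Used Ones.** Fix a level $h$, and let $i\notin P$ and $i'\in P$. By (6) and (7),

$$W_{h,i}-W_{h,i'}\ge\frac14\cdot\frac3{32n^2}-\frac{5}{2n}\,m\sigma^2\ge\frac1{50n^2}.$$

The bonus of $a_{h,i}$ is therefore larger by at least $\rho_t/(100n^{3/2})$. The other terms of (5) differ by at most $r/n\le\rho_t/(400n^{3/2})$. So $a_{h,i}$ has the strictly larger index.

**Level $j$ Beats the Other Levels.** Fix $i\notin P$ and drop it from the notation. For $h\ge1$, put $\chi=\xi_h-\xi_{h-1}$. Since $u_i^\top\bar u\le0$ and $0\le\lambda_{h-1}-\lambda_h\le\sigma^2\tau_h$, we have $\xi_h\le0$ and $0\le\chi\le\sigma^2\tau_h/n$. Expanding,

$$W_h-W_{h-1}=-\sigma^2\tau_hq+(\Sigma_{hh}-\Sigma_{h-1,h-1})-2\xi_h(\Sigma_{hj}-\Sigma_{h-1,j})+R, \tag{8}$$

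where $R=-2\chi\Sigma_{h-1,j}+\chi(\xi_h+\xi_{h-1})\Sigma_{jj}\in[-3\chi m\sigma^2,0]$. Put $\Delta=\hat y_h-\hat y_{h-1}$. The estimated reward of level $h$ exceeds that of level $h-1$ by $\Delta+\chi r$.

*Case 1: $h\le j$.* Here $\chi\le\sigma^2$ by (4). By Lemma 4(b,d), $\Delta\ge0$ and the third term of (8) is nonnegative. Lemma 4(d), (4), (6) and (7) give

$$W_h-W_{h-1}\ge\frac{\sigma^2}{8n}-\frac{3\sigma^2}{2000n}-\frac{2\Delta}G>-\frac{2\Delta}G .$$

Also, $\rho_t/(\sqrt{W_h}+\sqrt{W_{h-1}})\le G/2$. The change in the bonus is therefore strictly greater than $-\Delta$, and level $h$ strictly beats level $h-1$.

*Case 2: $h>j$.* By Lemma 4(a), $\Delta=0$, the second term of (8) equals $\sigma^2$, and the third vanishes. By (4) and (6),

$$W_{h-1}-W_h\ge\sigma^2\tau_h\Big(q-\frac1{\tau_h}\Big)\ge\sigma^2\tau_h\Big(\frac1{9n^2}-\frac1{32n^2}\Big)\ge\frac{\sigma^2\tau_h}{13n^2}.$$

Level $h$ loses at least $\rho_t\sigma^2\tau_h/(26n^{3/2})$ in bonus. It gains only $\chi r\le\rho_t\sigma^2\tau_h/(400n^{3/2})$ in estimated reward. So level $h-1$ strictly beats level $h$.

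**The Ball Is Never Used.** Since $\hat y_j\ge0$ and $n\le T$, the index of an unused $a_{j,i}$ is at least $\rho_t/\sqrt{5n}-r\ge\rho_t/(3\sqrt T)$. Since $\|\hat\theta_{t-1}\|_2\le\|\theta^*\|_2\le\rho_t$, every index on $\varrho\mathbb B$ is at most $2\varrho\rho_t<\rho_t/(3\sqrt T)$. This completes the induction.

**The Cube.** For $\zeta\in[-1,1]^{m-1}$, put $\zeta_0=\zeta_m=0$ and define $\theta(\zeta)$ by

$$g_h=G\Big(\frac32+\frac{\zeta_h-\zeta_{h-1}}4\Big)\in[G,2G].$$

Then $y_h=\sigma^2G(3h/2+\zeta_h/4)$. In particular $y_m$ is constant, which is property 1. Each of the levels $1,\dots,m-1$ is pulled $kN$ times, so

$$\|\theta(\zeta)-\theta(\zeta')\|_{\hat V}\ge\frac{\sqrt{kN}\,\sigma^2G}4\|\zeta-\zeta'\|_2=\frac{d\sqrt k}{8000\,\rho_T\,m^{3/2}}\|\zeta-\zeta'\|_2 .$$

Property 3 follows from $k\ge d/2$ and $\rho_T\le C\sqrt{d\iota}$. □

### D.2 Proof of Corollary 4

**Bits.** If $B+2>d/2$, the bound follows from Lemma 3. Otherwise, apply Theorem 3 with $m=B+2$ and uniform $\zeta$. The decoder has at most $2^B$ outputs. Each achieves $\mathrm{Err}\le\Gamma$ on a set of $\zeta$ of diameter at most $C\Gamma m^{3/2}\sqrt\iota/d$. For $\Gamma=cd/(m\sqrt\iota)$, Lemma 2 with $q=B+1$ bounds the success probability by $1/4$.

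**Linear Functionals.** Take $m=2B+2$. The reported values are affine in $\zeta$, so they are constant on a linear subspace of codimension at most $B$. Let $\zeta$ be an extreme point of the intersection of this subspace with the cube. At most $B$ of its coordinates lie in $(-1,1)$, since otherwise it could be perturbed in two opposite directions. Hence $\|\zeta\|_2^2\ge m-1-B=m/2$.

The decoder receives the same input under $\theta(\zeta)$ and $\theta(-\zeta)$, whose $\hat V$-distance is at least $cd/(m\sqrt\iota)$. Its error is at least half of this distance on one of them. □

### D.3 Proof of Theorem 5

For $s\le t$, let $z_{s,t}=\sum_{i=s}^ta_i\eta_i$ and $\nu_{s,t}=a_t^\top V_{t-1}^{-1}z_{s,t-1}$, with $z_{s,s-1}=0$.

**Lemma 5.** *With probability at least $1-\delta$, for all $s\le u\le T$,*
$$\sum_{t=s}^u\nu_{s,t}^2\le8\sum_{t=s}^u\omega_t^2+16\iota .$$

*Proof.* Fix $s$, and let $\Phi_t=\|z_{s,t}\|^2_{V_t^{-1}}$. Dropping subscripts, the Sherman–Morrison formula gives

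$$\Phi_t-\Phi_{t-1}=\frac{2\eta\nu+\omega^2\eta^2-\nu^2}{1+\omega^2}.$$

For 1-sub-Gaussian $\eta$ and $0\le\beta<1/2$,

$$\mathbb Ee^{\alpha\eta+\beta\eta^2}\le(1-2\beta)^{-1/2}\exp\Big(\frac{\alpha^2}{2(1-2\beta)}\Big).$$

This follows by writing $e^{\beta\eta^2}=\mathbb E_Ze^{\sqrt{2\beta}Z\eta}$ for a standard Gaussian $Z$. Take $\alpha=\nu/(2+2\omega^2)$ and $\beta=\omega^2/(4+4\omega^2)$, for which $1-2\beta\ge1/(1+\omega^2)$. Conditionally on the past,

$$\mathbb Ee^{(\Phi_t-\Phi_{t-1})/4}\le\sqrt{1+\omega^2}\,\exp\Big(-\frac{\nu^2}{8(1+\omega^2)}\Big)\le e^{\omega^2/2-\nu^2/16}.$$

So $\exp\big(\Phi_u/4+\sum_{t=s}^u(\nu_{s,t}^2/16-\omega_t^2/2)\big)$ is a supermartingale in $u$ that starts at one. Apply Ville's inequality at level $T/\delta$, use $\Phi_u\ge0$, and take a union bound over $s$. □

With probability at least $1-3\delta$, (F1) and Lemma 5 hold, and

$$\Big(\sum_{t\in I}\eta_t\Big)^2\le2|I|\log(2T^2/\delta)\quad\text{for every interval }I\subseteq[T]. \tag{9}$$

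We work on this event from now on. For $I\subseteq[T]$, define the weight

$$\psi(I)=\sum_{t\in I}\big(\omega_t^2+p_t^2+\rho_{t+1}^2-\rho_t^2\big).$$

**Lemma 6.** *We have $\|p\|_2^2\le Cd\iota$. Moreover, let $s\le u\le T$ and $K=\psi([s,u])+\iota$. For every $I\subseteq[s,u]$,*

$$\sum_{t\in I}(U_t-U_s)_+^2\le C\Big(K+\frac{K^2\psi(I)}d\Big).$$

*Proof.* Put $A=V_{s-1}$ and $v=A(\theta^*-\hat\theta_{s-1})$. For $t\ge s$, we have $V_{t-1}(\theta^*-\hat\theta_{t-1})=v-z_{s,t-1}$. Hence

$$p_t=b_t-\nu_{s,t},\qquad\text{where }b_t=a_t^\top V_{t-1}^{-1}v .$$

Telescoping the Sherman–Morrison formula gives

$$Q:=v^\top(A^{-1}-V_u^{-1})v=\sum_{t=s}^u\frac{b_t^2}{1+\omega_t^2}.$$

For $s=1$ we have $v=\theta^*$, so $\sum_tb_t^2\le2d$. Lemma 5 and (F2) then give the first claim. For general $s$, (F1) gives $Q\le v^\top A^{-1}v\le\rho_s^2$. Lemma 5 gives $Q\le2\sum_{t=s}^u(p_t^2+\nu_{s,t}^2)\le32K$.

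Fix $t\in[s,u]$, and define $y\ge0$ by $y^2=a_t^\top(A^{-1}-V_{t-1}^{-1})a_t$. Since $0\preceq A^{-1}-V_{t-1}^{-1}\preceq A^{-1}-V_u^{-1}$, Cauchy–Schwarz bounds the rise of the estimate:

$$a_t^\top(\hat\theta_{t-1}-\hat\theta_{s-1})=\nu_{s,t}+a_t^\top(A^{-1}-V_{t-1}^{-1})v\le\nu_{s,t}+y\sqrt Q .$$

The action $a_t$ was also available in round $s$. By Cauchy–Schwarz in $\mathbb R^2$,

$$U_s\ge a_t^\top\hat\theta_{s-1}+\rho_s\sqrt{y^2+\omega_t^2}\ge a_t^\top\hat\theta_{s-1}+y\sqrt Q+\omega_t\sqrt{\rho_s^2-Q}.$$

When we combine the two displays, the terms $y\sqrt Q$ cancel:

$$U_t-U_s\le\nu_{s,t}+\omega_t\Big(\rho_t-\sqrt{\rho_s^2-Q}\Big)\le\nu_{s,t}+\omega_t\,\frac{\rho_t^2-\rho_s^2+Q}{\rho_t}\le\nu_{s,t}+\frac{33K\omega_t}{\sqrt d}.$$

Square the positive part, sum over $I$, and apply Lemma 5. □

**Lemma 7.** *If $C_*$ is large enough, there are at most $2J$ rough dyadic intervals of each length.*

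*Proof.* The constants $C$ in this proof do not depend on $C_*$. Let $f_t=U_t-\mu^*$. By (F1), $0\le f_t\le2\rho_t\omega_t$. By (F2) and Lemma 6, there is $H=Cd\iota\ge d\iota$ with $\|f\|_2\le H$ and $\psi([T])\le H$.

Fix a length $L$. At most $J$ dyadic intervals of this length have weight above $H/J$. Let $I_1,\dots,I_n$ be the remaining rough ones, from left to right, and suppose that $n>J$. Define

$$m_i=\min_{t\in I_i}f_t,\qquad w_i=1+\frac JH\,\psi([\min I_i,\max I_{i+1}]).$$

Each round lies in at most two of the intervals defining the $w_i$. Hence $\sum_{i<n}w_i\le n+2J\le3n$.

Apply Lemma 6 with $s$ a minimizer of $f$ on $I_i$, with $u=\max I_{i+1}$, and with $I=I_{i+1}$. Since $\iota\le H/J$, we have $K\le w_iH/J$. Therefore

$$F_i:=\|(f-m_i)_+\|_{\ell_2(I_{i+1})}\le Cw_i\sqrt E .$$

Clearly $\sqrt L\,(m_{i+1}-m_i)_+\le F_i$. As $I_{i+1}$ is rough,

$$\sqrt{C_*E}<\|f-m_{i+1}\|_{\ell_2(I_{i+1})}\le F_i+\sqrt L\,(m_i-m_{i+1})_+\le2F_i+\sqrt L\,(m_i-m_{i+1}). \tag{10}$$

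Because $\sum_iLm_i^2\le H^2$, some $i_0\le\lceil n/2\rceil$ satisfies $\sqrt L\,m_{i_0}\le H\sqrt{2/n}$. This is at most $Cn\sqrt E$, since $H^2\le CJ^3E$ and $J<n$.

Sum (10) over $i_0\le i<n$. There are at least $n/3$ terms, the differences telescope, and $m_n\ge0$. We obtain $(n/3)\sqrt{C_*E}\le Cn\sqrt E$, which is false for large $C_*$. So $n\le J$. □

*Proof of Theorem 5.* **Length of the Report.** Singletons are not rough, so $\mathcal P$ is a partition. Each piece is either a maximal dyadic interval of $[T]$ or a child of a rough interval. Lemma 7 gives $|\mathcal P|\le CJ\iota$. By (9), each checkpoint takes $O(\iota)$ bits.

**Estimation Error.** Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ that averages over the pieces of $\mathcal P$. By (3), the vector $(\tilde x_t-a_t^\top\theta^*)_t$ equals

$$-(I-\Pi)U-(I-\Pi)p+\Pi\eta$$

plus a rounding error of squared norm at most $|\mathcal P|$. The three terms satisfy the following bounds.

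- No piece is rough, so $\|(I-\Pi)U\|_2^2\le|\mathcal P|\,C_*E\le C(d\iota^2+d^2\iota^4/J^2)$.
- By Lemma 6, $\|(I-\Pi)p\|_2^2\le Cd\iota$.
- By (9) and $J\le d$, $\|\Pi\eta\|_2^2\le C|\mathcal P|\iota\le Cd\iota^2$.

Lemma 1 now gives the stated error bound.

**Conclusion.** Let $C'J\iota^2$ be the bound on the number of bits. If $B\ge C'\iota^2$, take $J=\min\{d,\lfloor B/(C'\iota^2)\rfloor\}$, and send an arbitrary report whenever the budget would be exceeded. If $B<C'\iota^2$, ignore the report and use $\tilde x_t=\mu^*-\rho_t\omega_t$. By (3) and Lemma 1, the error is then at most $\sqrt d+\|f\|_2+\|p\|_2\le Cd\iota$. In both cases the error is at most $C\iota^4(\sqrt d+d/(B+1))$. □

### D.4 Proof of Theorem 6

**Construction.** Let $k=d-1$, $\sigma=\frac18\sqrt{d/T}$, $\alpha=d/(16\sqrt T)$ and $\bar e=\frac1k\sum_{i\le k}e_i$. Take

$$\mathcal A=\{e_1,\dots,e_k,\bar e,\sigma e_d\},\qquad\theta^*=(y,\dots,y,\sqrt d/2),$$

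with $y$ uniform on $[0,\alpha]$. These instances are admissible, and $\mu^*=\alpha$ for all $y$.

Generate the rewards of each $e_i$ in advance. For $n\ge1$, let $S_i(n)$ be the sum of its first $n$ rewards minus $(n+1)y$. The law of the array $S$ depends on $y$ only through a shift of the first increment in each row. By Pinsker's inequality, it is within total variation distance $\sqrt k\,y/2\le1/32$ of its law at $y=0$.

Let $F$ be the event that $|S_i(n)|\le\rho_n\sqrt{n+1}/8$ for all $i$ and $n$. At $y=0$ and for large $d$,

$$\mathbb P(F^c)\le2d\,e^{-d/128}\sum_{n\ge1}(1+n/d)^{-d/128}\le\frac1{32}.$$

**The Demonstration.** Work on $F$. As long as only $e_1,\dots,e_k$ have been pulled, an unpulled $e_i$ has index $\rho_t$. After $n\ge1$ pulls its index is

$$y+\frac{S_i(n)}{n+1}+\frac{\rho_t}{\sqrt{n+1}}\ \in\ y+\Big[\frac78,\frac98\Big]\frac{\rho_t}{\sqrt{n+1}},$$

which is below $\rho_t$. The least pulled $e_i$ has $n+1\le4T/d$, so it beats $\sigma e_d$, whose index is $\sigma\rho_t$. The index of $\bar e$ is strictly below the average index of the $e_i$.

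Thus only the $e_i$ are pulled, and each is pulled once in the first $k$ rounds. Afterwards $y$ cancels from all comparisons between them. On $F$, the demonstration is therefore a function of $S$ that does not depend on $y$.

Compare indices at the last pull of the most pulled arm. This shows that every final count $n_i$ satisfies $n_i+1\ge(7/9)^2\,T/k$. Hence $\|\bar e\|_{\hat V^{-1}}^2\le2/T$.

**Conclusion.** On $F$, achieving $\mathrm{Err}\le\Gamma$ requires $y$ to lie within $\Gamma\sqrt{2/T}$ of one of $2^B$ numbers determined by $S$. Replace the law of $S$ by its law at $y=0$, and average over $y$. The success probability is at most

$$\frac1{32}+\frac1{32}+\frac{2^{B+1}\,\Gamma\sqrt{2/T}}{\alpha}.$$

This is below $2/3$ for $\Gamma=c\,d\,2^{-B}$. □
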